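# Forgetting Communities in a Stationary Temporal Network: The Error Curve of Degree-Normalised Eigen-Updates and a Reversible Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

The temporal embedding method ATNMF maintains $k$ eigenpairs of a normalised adjacency matrix by rescaling and truncating after every event. We ask what it computes when edges appear and expire but the law of the network never changes. In our model all $n$ nodes have expected degree $d$, with $\log^3n\le d\le n$. The expected normalised adjacency matrix is positive semidefinite of rank $k$, with entries $O(1/n)$ and nontrivial eigenvalues $\theta_a$ bounded away from $0$ and $1$.

We prove that degree rescaling repels the maintained eigenvectors from the true ones. After $t\le\frac d2\log d+O(d)$ mean edge lifetimes, the squared overlap with the $a$-th true eigenvector is
$$\Big(1+\frac{1-\theta_a^2}{2\theta_a^4\,d}\,e^{2t/d}\Big)^{-1}+o(1).$$
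All community directions are therefore lost after $(\frac12+o(1))nd^2\log d$ events, while the maintained eigenvalues remain correct. We then replace the deletion step by the exact inverse of the insertion step, at the same order of cost. In the same model, this scheme stays accurate for $o(nd^3/\log n)$ events.

# Chapter 1. Introduction

Many network embeddings, including NetMF [2], are computed from a few eigenpairs of the normalised adjacency matrix (NAM). On a temporal network, recomputing them after each event is too expensive, so they are usually updated approximately.

Zha and Simon [3] update a truncated decomposition through a small core matrix. Dhanjal et al. [4] adapt this to normalised Laplacians and bound the error of one update, and Eini et al. [5] develop richer projection spaces. TIMERS [6] monitors the accumulated error and triggers a restart, without predicting when one will be needed. Li's ATNMF [1], building on [7], absorbs degree changes into a diagonal rescaling, so that an edge event needs only two rows of the stored basis.

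## 1.1 Motivation

The multi-step bound of [1, Theorem 9] charges about $1/d$ per edge event at degree $d$, so it becomes uninformative after order $d$ events. It also singles out weight decreases as dangerous, since only they make the rescaling expansive. Yet deleting an edge might equally cancel the error made when inserting it. This suggests our question: *if insertions and deletions balance, and every snapshot has the same communities, does ATNMF keep them?*

It keeps them far longer than the bound certifies, and then loses them abruptly. Informally, an insertion adds to each endpoint a multiple of its neighbour's row, divided by a degree that includes the edge. The deletion subtracts that multiple, divided by a degree that excludes the edge. The difference $\frac1{d+1}-\frac1d$ is negative, so every expired edge pushes its endpoints slightly apart.

## 1.2 Contributions and Structure

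For the model of Definition 1, Theorem 3 gives the limiting trajectory of ATNMF through its collapse, with all constants. Theorem 4 shows that a reversible deletion step extends its lifetime by any factor $o(d/(\log n\log d))$. We know of no earlier result identifying this instability or determining the lifetime of such an update under edge turnover. Related phenomena are the sharp transition at which Oja's algorithm learns a spike [8], and noise-induced drifts in low-rank approximation of stochastic differential equations [9].

We borrow the tangent flow of Koch and Lubich [10], the corrector method of stochastic averaging [11], and resolvent perturbation theory [12]. The repair is a Nyström approximation [13], paired with its inverse as in symmetric integrators [14].

Chapter 2 gives the background and Chapter 3 the reversible scheme. Chapter 4 analyses one step, Chapter 5 proves the multi-step results, and Chapter 6 concludes.

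# Chapter 2. Background

We write $\|\cdot\|$ for the spectral norm, $|\cdot|$ for the Euclidean norm, $B^+$ for the pseudoinverse, and $\operatorname{sym}B=(B+B^\top)/2$. Limits are taken as $n\to\infty$, and "whp" means with probability tending to one. Constants in $O(\cdot)$ and $\lesssim$ depend only on the fixed numbers $K$ and $c$ below.

## 2.1 A Stationary Temporal Network Model

For an unordered pair $p=\{i,j\}$, let $X_p=\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top$. For a loop, let $X_p=\mathbf e_i\mathbf e_i^\top$. Put $\Delta_p=\operatorname{diag}(X_p\mathbf 1)$. For symmetric $B$, with $B_p=B[i,j]$,
$$X_p^2=\Delta_p^2=\Delta_p,\quad X_p\Delta_p=X_p,\quad \sum_pB_pX_p=B,\quad\sum_pB_p\Delta_p=\operatorname{diag}(B\mathbf 1).\tag{2.1}$$

**Definition 1** (Stationary turnover model; cf. [15])**.** *Fix $K$ and let $\log^3n\le d\le n$. Let $\bar S=\sum_{a=1}^k\theta_av_av_a^\top$ have entries in $[0,K/n]$, where the $v_a$ are orthonormal, $v_1=\mathbf 1/\sqrt n$, $\theta_1=1$, and $1/K\le\theta_a\le1-1/K$ for $a\ge2$. Independently on each pair $p$, edges appear at rate $d\bar S_p$, and each edge expires at rate $1$. The multiplicities $A_p$ start from their stationary law $\mathrm{Poisson}(d\bar S_p)$.*

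For example, two equal communities with label vector $s\in\{\pm1\}^n$ give $\bar S=(\mathbf{11}^\top+\theta ss^\top)/n$. The mean number of events per unit time is $(1+o(1))nd$. The diagonal of $\bar S$ shows that $k\le K^2$ and $\|v_a\|_\infty\le K/\sqrt n$.

## 2.2 The Edge Update in ATNMF

Let $D=\operatorname{diag}(A\mathbf 1)$ and $S=D^{-1/2}AD^{-1/2}$. Let $[\cdot]_k$ retain the $k$ algebraically largest eigenvalues. ATNMF stores $\widehat S=U\Lambda U^\top$, starting from $[S_0]_k$. If an event changes $A$ by $\pm X_p$ and $D$ to $D'$, the update of [1, Theorem 7] is
$$\widehat S'=\big[W\widehat SW\pm D'^{-1/2}X_pD'^{-1/2}\big]_k,\qquad W=D'^{-1/2}D^{1/2}.\tag{2.2}$$
This agrees with the core-matrix form in [1] whenever the retained eigenvalues are positive, as they will be.

## 2.3 Freedman's Inequality and Its Consequence

**Theorem 1** (Tropp [16])**.** *Let $M$ be a symmetric $n\times n$ martingale starting at $0$, with jumps of norm at most $b$ and predictable quadratic variation at most $vI$. Then*
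$$\mathbb P(\sup\|M\|\ge x)\le2n\exp\big(-x^2/(2v+2bx/3)\big).$$

By discretising time, this applies to compensated jump processes of bounded rate, and hence to centred Poisson sums.

In all proofs we use the slow time $\tau=t/d$ and the notation
$$\varepsilon=1/d,\qquad\eta=\sqrt{\log n/d}\le d^{-1/3},\qquad N=A/d-\bar S,\qquad r=\bar S+A/d.$$
In slow time, pair $p$ has insertion rate $d^2\bar S_p$, deletion rate $dA_p$, and total rate $d^2r_p$. Put $\|B\|_*=\|B\|+\|B\mathbf 1\|_\infty$.

Call the network *good* if, for a suitably large constant $C_0$,
$$\|N\|+\sqrt n\max_a\|Nv_a\|_\infty\le C_0\eta,\qquad\|N^2\mathbf 1\|_\infty+\max_i|N[i,i]|\le C_0\eta^2.$$
For a good network, $r$ has row sums at most $3$, and Weyl's inequality gives $\|[S]_k-\bar S\|\lesssim\eta$. A restart from a good network is therefore accurate.

**Lemma 1.** *At any fixed time the network is good with probability at least $1-n^{-100}$. Whp it is good for all $\tau\le n$, and*
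$$\Big\|\int_m^\tau N_s\,ds\Big\|_*\lesssim\eta^2\qquad\text{for all integers }0\le m<n\text{ and }\tau\in[m,m+1].\tag{2.3}$$

*Proof.* Theorem 1 with $b=v=\varepsilon$ bounds $\|N\|$. Its scalar case bounds $N[i,i]$, and gives $|(Nu)_i|\lesssim\eta\|u\|_\infty$ for any $u$ independent of row $i$. Write
$$(N^2\mathbf 1)_i=N[i,i](N\mathbf 1)_i+\sum_{j\ne i}N[i,j]^2+\sum_{j\ne i}N[i,j]\sum_{l\ne i}N[j,l].$$
The middle sum is at most $\|N\|^2$. The inner sums in the last term are $O(\eta)$ and independent of row $i$. Every term is thus $O(\eta^2)$, which proves the first claim.

By stationarity, the expected number of jumps into bad states before slow time $n$ is $n\,\mathbb E[\text{total rate}\cdot1_{\rm bad}]$. This is $O(n^4n^{-50})$ by Cauchy–Schwarz.

Finally, $N_\tau-N_m+d\int_m^\tau N_s\,ds$ is a martingale. Stopped at the first bad time, it and its row sums satisfy Theorem 1 on $[m,m+1]$ with $b=\varepsilon$ and $v=3$. A union bound makes all of them $O(\sqrt{\log n})$, and division by $d$ gives Eqn. (2.3). □

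# Chapter 3. A Reversible Update Scheme

The *reversible scheme* uses Eqn. (2.2) for insertions. For a deletion it uses
$$\boxed{V=U\Lambda-D^{-1/2}X_pD^{-1/2}U,\qquad\widehat S'=WV(U^\top V)^{-1}V^\top W.}\tag{3.1}$$

**Lemma 2** (Exact reversal)**.** *Inserting an edge by Eqn. (2.2) and immediately deleting it by Eqn. (3.1) restores any rank-$k$ state, provided $U^\top V$ is invertible.*

*Proof.* Let $B=W\widehat SW$ be the rescaled state during the insertion, and let $(U,\Lambda)$ be the resulting eigenpairs. Their eigenvalue equation gives $V=BU$. As $B$ has rank $k$, we have $BU(U^\top BU)^{-1}U^\top B=B$. The deletion then rescales by $W^{-1}$. □

**Remark** (Practical computation and complexity)**.** The matrices $WV$ and $U\Lambda$ differ in at most two rows. From these we form $U^\top V$ and the Cholesky factorisation $V^\top W^2V=R^\top R$, then diagonalise $R(U^\top V)^{-1}R^\top=O\Lambda'O^\top$. The new basis $WVR^{-1}O$ has the form $M^LUM^R+\Delta M$ used in [1], with at most two nonzero rows in $\Delta M$. Given two rows of $U$, the cost is $O(k^3)$, as for Eqn. (2.2).

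# Chapter 4. One Step Analysis

## 4.1 Removing the Fast Fluctuation

Put $H=D/d$, $G=H-I=\operatorname{diag}(N\mathbf 1)$ and $Z=H^{1/2}\widehat SH^{1/2}$. An event changes $\xi=(N,G)$ by $\pm\varepsilon x_p$, where $x_p=(X_p,\Delta_p)$.

Let $\mathcal Y$ be the set of real symmetric rank-$k$ matrices with nonzero eigenvalues in $[1/(2K),2]$. For $Z$ near $\mathcal Y$ and $H$ near $I$, define the spectral projector
$$Q(Z,H)=\frac1{2\pi i}\oint_{|\zeta|=1/(4K)}(\zeta-ZH^{-1})^{-1}d\zeta.$$
For symmetric arguments, $Q^\top=H^{-1}QH$ and $QZ=QZQ^\top$. For an increment $x=(X,\Delta)$, Eqns. (2.2) and (3.1) send $Z$ to
$$\mathcal T(Z,H;x)=\big(I-Q(Z+X,H+\Delta)\big)(Z+X),$$
$$\mathcal R(Z,H;x)=B\Pi(\Pi B\Pi+I-\Pi)^{-1}\Pi BH,$$
respectively, where $B=(Z+X)H^{-1}$ and $\Pi=I-Q(Z,H)$. At a symmetric rank-$k$ matrix $Z$, both maps have the same derivative in $x$ at $0$:
$$\mathcal V(Z,H)[X]=X-QXH^{-1}QH,\qquad Q=Q(Z,H).$$

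Let $\Psi(Y,\xi)=Z(1)$, where $Z'(u)=\mathcal V(Z(u),I+uG)[N]$ and $Z(0)=Y$. Let $\Phi(\cdot,\xi)$ be its inverse, obtained by solving backwards. Since $\mathcal V$ is tangent to the symmetric rank-$k$ matrices, both maps preserve that manifold. We shall follow
$$Y_\tau=\Phi(Z_\tau,\xi_\tau),$$
the state obtained by moving the network continuously back to its mean. An event sends $Y$ to $J^\pm(Y,\xi;\pm\varepsilon x_p)$, where
$$J^\pm(Y,\xi;x)=\Phi\big(\mathcal U^\pm(\Psi(Y,\xi),I+G;x),\ \xi+x\big).$$
Here $\mathcal U^+=\mathcal T$. For deletions, $\mathcal U^-=\mathcal T$ in ATNMF and $\mathcal U^-=\mathcal R$ in the reversible scheme.

## 4.2 Expansion of One Update

For $Y\in\mathcal Y$, write $\Pi=YY^+$ and $Q=I-\Pi$. The maps $Y\mapsto Y^+$ and $Y\mapsto\Pi$ are Lipschitz on $\mathcal Y$. Expand
$$J^\pm(Y,\xi;x)=Y+\sum_{l\ge0,\ m\ge1}J^\pm_{lm}(x),$$
where $J^\pm_{lm}$ has degree $l$ in $\xi$ and degree $m$ in $x$.

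We must sum these terms over all pairs without losing a factor $n$. For nonnegative symmetric weights $w$ with row sums at most $3$, give a family $B_\bullet=(B_p)$ the norm
$$|B_\bullet|_w=\max\Big\{\max_p\|B_p\|,\ \Big\|\sum_pw_pB_p\Big\|,\ \Big\|\sum_pw_pB_pB_p^*\Big\|^{1/2},\ \Big\|\sum_pw_pB_p^*B_p\Big\|^{1/2}\Big\}.$$

**Lemma 3** (Dimension-free expansion)**.** *There is $C=C(K)$ such that $|J^\pm_{lm}(x_\bullet)|_w\le C^{l+m}(\|N\|+\|G\|)^l$. Each $J^\pm_{lm}(x)$ is a noncommutative polynomial in $Y,Y^+,N,G,X,\Delta$ with universal coefficients.*

*Proof.* The operator Cauchy–Schwarz inequality
$$\Big\|\sum w_pB_pC_p\Big\|\le\Big\|\sum w_pB_pB_p^*\Big\|^{1/2}\Big\|\sum w_pC_p^*C_p\Big\|^{1/2}$$
gives $|B_\bullet C_\bullet|_w\le|B_\bullet|_w|C_\bullet|_w$. Multiplication on either side by a fixed matrix $B$ increases the norm by a factor of at most $\|B\|$. Hence the pairs $(B,B_\bullet)$, with product
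$$(B,B_\bullet)(C,C_\bullet)=(BC,\ BC_\bullet+B_\bullet C+B_\bullet C_\bullet)$$
and norm $\|B\|+|B_\bullet|_w$, form a complex unital Banach algebra. Each map $(B,B_\bullet)\mapsto B+B_p$ is a homomorphism. By Eqn. (2.1), $|X_\bullet|_w$ and $|\Delta_\bullet|_w$ are at most $3$.

Evaluate the formulas of Section 4.1 in this algebra, with increment $z(0,x_\bullet)$. On the contour $\|(\zeta-Y)^{-1}\|\le4K$, and also $\|(Y+Q)^{-1}\|\le2K$. Neumann series therefore show that $Q(\cdot,\cdot),\mathcal T,\mathcal R,\mathcal V$ are holomorphic and bounded on balls whose radius depends only on $K$. Picard iteration gives the same for $\Psi$ and $\Phi$. Cauchy's estimates in $(\xi,z)$ prove the bound.

For the last claim, substitute $(\zeta-Y)^{-1}=Q/\zeta-\sum_{j\ge0}\zeta^j(Y^+)^{j+1}$ and $(Y+Q)^{-1}=Y^++Q$ into these series. Each residue is a polynomial of the stated kind. Picard iteration and composition preserve this property in each degree. □

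**Lemma 4** (Leading terms)**.** *Put*
$$\dot\Pi_\xi=QNY^++Y^+NQ-\Pi GQ,\qquad\Gamma(\xi,x)=\dot\Pi_\xi XQ+QX\dot\Pi_\xi^\top.$$

*(i) The terms $J_{l1}$ are the same for $\mathcal T$ and $\mathcal R$, and $\sum_lJ_{l1}(\xi)=0$.*

*(ii) $J_{01}=0$ and $J_{11}(x)=\frac12\big(\Gamma(\xi,x)-\Gamma(x,\xi)\big)$.*

*(iii) For $\mathcal T$, $J_{02}(x)=\operatorname{sym}\big(QXQ(XY^+-\Delta\Pi)\big)$. For $\mathcal R$, it is the negative of this.*

*Proof.* (i) Both updates have derivative $\mathcal V$. The curve $z\mapsto\Psi(Y,(1+z)\xi)$ has derivative $\mathcal V[N]$ at $0$, so it agrees to first order with the update by $z\xi$. The map $\Phi(\cdot,(1+z)\xi)$ sends this curve to the constant $Y$.

(ii) A perturbation $B$ of $ZH^{-1}$ at $Y$ changes $\Pi$ by $QBY^++Y^+BQ$ to first order. For $B=N-QNQ-YG$, and also for $B=N-YG$, this equals $\dot\Pi_\xi$. Thus $\Gamma(\xi,x)$ is the derivative of $\mathcal V[X]$ along the flow in direction $\xi$, and
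$$\Psi(Y,\xi)=Y+N-QNQ+\tfrac12\Gamma(\xi,\xi)+\cdots.$$
The updated state and $\Psi(Y,\xi+x)$ have the same linear term in $x$ at $\xi=0$. Their bilinear terms are $\Gamma(\xi,x)$ and $\frac12(\Gamma(\xi,x)+\Gamma(x,\xi))$. Since $\Phi(\cdot,0)$ is the identity, $J_{11}$ is the difference.

(iii) Take $\xi=0$. Write $\mathcal T=(Y+X)-Q'(Y+X)Q'^\top$, where $Q'=Q-\dot\Pi_x+\cdots$. As $QY=0$, its quadratic term is
$$\Gamma(x,x)-\dot\Pi_xY\dot\Pi_x^\top=\Gamma(x,x)-QXY^+XQ.$$
The matrix $\mathcal R$ agrees with $Y+X$ outside the $Q$–$Q$ block, and that block is $QXY^+XQ+\cdots$. Subtract from each quadratic term the quadratic term of $\Psi$, which is
$$\tfrac12\Gamma(x,x)=QXY^+XQ+\operatorname{sym}\big(QXQ(XY^+-\Delta\Pi)\big).\qquad\square$$

## 4.3 Drift of the Maintained Matrix

Let $\sigma$ be the first time that the network is bad or $Y\notin\mathcal Y$. We work on the event that the initial network is good. Define
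$$\rho(Y)=\max_i\Pi[i,i],\qquad F(Y)=-(Q\bar S\Pi+\Pi\bar SQ).$$

**Theorem 2** (One Step Drift)**.** *We have $\|Y_0-\bar S\|\lesssim\eta^2$, and $\|Y-\widehat S\|\lesssim\eta$ up to time $\sigma$. Up to that time, ATNMF satisfies*
$$\boxed{dY=\big(F(Y)+\mathcal L_Y[N]+O(\eta^2+\rho(Y))\big)\,d\tau+d\mathcal M.}\tag{4.1}$$
*The reversible scheme satisfies an equation of the same form without $F$ and $\rho$. In both cases:*

*(i) $\mathcal L_Y$ is linear, and for every symmetric $B$,*
$$\|\mathcal L_Y[B]\|\lesssim\|B\|_*,\qquad\|\mathcal L_Y[B]-\mathcal L_{Y'}[B]\|\lesssim\|Y-Y'\|\,\|B\|_*.$$

*(ii) $\mathcal M$ is a martingale, starting at $0$ and stopped at $\sigma$, with $\mathbb E\|\mathcal M_\tau-\mathcal M_s\|_F^2\lesssim\eta^2(\tau-s)$.*

*Proof.* Initially $Y_0=J^+(\bar S,0;\xi_0)$, so the first bound follows from $J_{01}=0$. The second follows from $\|N\|_*\lesssim\eta$.

The drift of $Y$ is
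$$d^2\sum_p\Big[\bar S_p\big(J^+(Y,\xi;\varepsilon x_p)-Y\big)+(\bar S_p+N_p)\big(J^-(Y,\xi;-\varepsilon x_p)-Y\big)\Big].$$
The terms with $m=1$ sum to $-d\sum_lJ_{l1}(\xi)=0$. By Lemma 3 with weights $\bar S$ and $A/d$, the terms with $m\ge3$ contribute $O(\varepsilon)$, and those with $m=2$, $l\ge2$ contribute $O(\eta^2)$. What remains is
$$\underbrace{\sum_p\bar S_p(J^+_{02}+J^-_{02})}_{\rm(I)}+\underbrace{\sum_pN_pJ^-_{02}+\sum_p\bar S_p(J^+_{12}+J^-_{12})}_{=:\ \mathcal L_Y[N]}+\underbrace{\sum_pN_pJ^-_{12}}_{\rm(II)},$$
with all terms evaluated at $x_p$.

For the reversible scheme, (I) vanishes by Lemma 4(iii). For ATNMF, we use $\|\Delta_p\Pi\Delta_p\|\le2\rho$, Cauchy–Schwarz and Eqn. (2.1) to obtain
$$\sum_p\bar S_pX_pQX_p=I+O(\rho),\qquad\sum_p\bar S_pX_pQ\Delta_p=\bar S+O(\rho).$$
Since $QY^+=0$, this gives ${\rm(I)}=F(Y)+O(\rho)$.

Each monomial in the other sums has two factors $L_p,L'_p\in\{X_p,\Delta_p\}$, separated by a matrix $M$ that does not depend on $p$. Let $\mu$ be the diagonal of $M$, viewed as a vector. For symmetric $B$, the sum $\sum_pB_pL_pML'_p$ has these entries:

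| $(L,L')$ | entry $(i,i)$ | entry $(i,j)$, $i\ne j$ |
|---|---|---|
| $(X,X)$ | $(B\mu)_i$ | $B[i,j]M[j,i]$ |
| $(X,\Delta)$ | $(BM)[i,i]$ | $B[i,j]\mu_j$ |
| $(\Delta,\Delta)$ | $(B\mathbf 1)_i\mu_i$ | $B[i,j]M[i,j]$ |

The fourth case follows by transposition. Schur's inequality $\|B\circ M\|\le\|B\|\|M\|$ yields
$$\Big\|\sum_pB_pL_pML'_p\Big\|\lesssim\|B\mu\|_\infty+\|B\|_*\|M\|.\tag{4.2}$$
The right side is $O(\|B\|_*\|M\|)$ if $M=I$. The same holds if $M$ has rank at most $2k$, because then $|\mu|\le\sqrt{2k}\|M\|$.

In $J_{02}$, the middle factor is $I$ or contains $Y$ or $Y^+$, so this bound applies. The sums weighted by $\bar S$ are bounded directly by Cauchy–Schwarz. Replacing one factor at a time by $Y-Y'$ or $Y^+-Y'^+$, each of rank at most $2k$, gives the Lipschitz bound. This proves (i).

In (II) there is one more factor $N$ or $G$, so the same argument gives $O(\eta^2)$ unless $M=N$ or $M=G$. In these two cases $\|N\mu\|_\infty$ is at most $3\max_i|N[i,i]|$ or $\|N^2\mathbf 1\|_\infty$. Both are $O(\eta^2)$ for a good network.

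For (ii), a jump $Y'-Y$ joins two nearby rank-$k$ matrices, so $QY'Q=QY'\Pi(\Pi Y'\Pi)^+\Pi Y'Q$. It follows that $\|Y'-Y\|_F\lesssim\|(Y'-Y)\Pi\|_F$. As $J_{01}=0$, both families of jumps have $|\cdot|_w$-norm $O(\varepsilon\eta)$. The variance rate is therefore $O(d^2k\varepsilon^2\eta^2)=O(\eta^2)$. □

The whole of $F$ comes from the term containing $\Delta$ in Lemma 4(iii), that is, from the change of degrees. The equation $\dot Y=F(Y)$ is a weighted version of Oja's principal-subspace flow [17], run backwards.

# Chapter 5. Multi-Step Error

Fix $c>0$, and put $\tau_1=\frac12\log d+c$ and $\gamma=d^{-3/10}$. Then $\eta^2\tau_1=o(\gamma^2)$ and $\gamma^2=o(d^{-1/2})$. Let $\bar\Pi,\bar Q$ be the projectors of $\bar S$. Random $o(\cdot)$ terms are understood in probability, uniformly over the times considered.

## 5.1 The Noise that Starts the Collapse

Since $F(\bar S)=0$, the time of collapse depends on the noise that moves $Y$ off $\bar S$. Define
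$$y_{pa}=(X_p/\theta_a-\Delta_p)v_a,\qquad z_a=\sum_pN_py_{pa}=(N/\theta_a-G)v_a,$$
$$w_{pa}=X_pz_a-Ny_{pa}=\sum_{p'\ne p}N_{p'}(X_py_{p'a}-X_{p'}y_{pa}).\tag{5.1}$$
At $Y=\bar S$, Lemma 4(ii) gives
$$\bar QJ_{11}(x_p)v_a=\tfrac12\tilde w_{pa},\qquad\tilde w_{pa}=\bar QX_p\bar Qz_a-\bar QN\bar Qy_{pa}.\tag{5.2}$$

Let $\Xi_a$ start at $0$ and jump by $\pm\frac\varepsilon2e^{-\tau}w_{pa}$ at an insertion or deletion on $p$ at time $\tau$. Stop it at the first bad time. It is a martingale, since $\sum_pN_pw_{pa}=0$. Also $\Xi_1=0$, since $y_{p1}=0$.

**Lemma 5.** *We have $\mathbb E\sum_pr_p|w_{pa}-\tilde w_{pa}|^2\lesssim\varepsilon/n$. Moreover, there are random orthonormal vectors $q_2,\dots,q_k\in\ker\bar S$ with $\|q_a\|_\infty=o(1)$ and*
$$\Xi_a(\tau_1)=\sqrt{\frac{\theta_a^{-2}-1}{2d}}\;q_a+o(d^{-1/2}).$$

*Proof.* By Eqn. (2.1), $\sum_p\bar S_p\langle y_{pa},y_{pb}\rangle=(\theta_a^{-2}-1)\delta_{ab}$. The $N_p$ are independent and centred, with variances $\varepsilon\bar S_p$. Neither $w_{pa}$ nor $\tilde w_{pa}$ involves $N_p$, so both are independent of $r_p$, whose mean is $2\bar S_p$. Therefore
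$$\mathbb E\sum_pr_p|w_{pa}-\tilde w_{pa}|^2\lesssim\varepsilon\sum_{p,p'}\bar S_p\bar S_{p'}\big(|\bar\Pi X_py_{p'a}|^2+|X_p\bar\Pi y_{p'a}|^2\big)\lesssim\varepsilon/n.$$
Here we used $\sum_p\bar S_pX_p^2=I$, and $|\bar\Pi u|\lesssim|u|/\sqrt n$ for vectors with at most two nonzero entries.

Put $g_{ab}=\sum_pr_p\langle w_{pa},w_{pb}\rangle$. For $p\ne p'$, the vectors $X_py_{p'a}$ and $X_{p'}y_{pb}$ have disjoint supports. Hence Eqn. (5.1) gives
$$\mathbb Eg_{ab}=4\varepsilon\sum_{p\ne p'}\bar S_p\bar S_{p'}\langle y_{p'a},\Delta_py_{p'b}\rangle=4\varepsilon(\theta_a^{-2}-1)\delta_{ab}+O(\varepsilon/n).$$

For a good network, $\|z_a\|_\infty\lesssim\eta/\sqrt n$. The vector $y_{pa}$ is supported on $p$ and has norm $O(n^{-1/2})$. Thus, for every $u$,
$$|w_{pa}|\lesssim\frac\eta{\sqrt n},\qquad|g_{ab}|\lesssim\eta^2,\qquad\sum_pr_p\langle u,w_{pa}\rangle^2\lesssim\frac{\eta^2|u|^2+|Nu|^2}n\lesssim\frac{\eta^2|u|^2}n.\tag{5.3}$$

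Before stopping, the inner product $\langle\Xi_a,\Xi_b\rangle$ has compensator $\frac14\int_0^\tau e^{-2s}g_{ab}\,ds$. By Eqn. (5.3) and $\mathbb E|\Xi_a|^2\lesssim\eta^2$, their difference has variance $O(\eta^4/n)=o(\varepsilon^2)$.

The network is a product of immigration–death chains. By the Poisson Poincaré inequality it has spectral gap $1$, which becomes $d$ in slow time. Thus $\int_0^{\tau_1}e^{-2s}g_{ab}1_{\rm good}\,ds$ has standard deviation $O(\eta^2/\sqrt d)=o(\varepsilon)$. The indicator changes the mean negligibly, by Lemma 1 and Cauchy–Schwarz. We conclude that
$$d\,\langle\Xi_a(\tau_1),\Xi_b(\tau_1)\rangle=\tfrac12(\theta_a^{-2}-1)\delta_{ab}+o(1).$$

Theorem 1 and Eqn. (5.3), applied to each coordinate, give $\|\Xi_a\|_\infty\lesssim\eta\sqrt{\log n/n}=o(d^{-1/2})$ whp. Since $\bar\Pi\tilde w_{pa}=0$, the first claim gives $\bar\Pi\Xi_a(\tau_1)=o(d^{-1/2})$. Orthonormalising the vectors $\bar Q\Xi_a(\tau_1)$ completes the proof. □

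## 5.2 Multi-Step Error of ATNMF

**Theorem 3** (Forgetting Curve)**.** *Run ATNMF with rank $k$ and no restart on the network of Definition 1, and fix $c>0$. Put*
$$\boxed{\omega_a(t)=\Big(1+\frac{1-\theta_a^2}{2\theta_a^4\,d}\,e^{2t/d}\Big)^{-1}.}$$
*There are random orthonormal $q_2,\dots,q_k\in\ker\bar S$ such that, with $u_1=v_1$ and $u_a(t)=\sqrt{\omega_a(t)}\,v_a+\sqrt{1-\omega_a(t)}\,q_a$,*
$$\sup_{t\le d(\frac12\log d+c)}\Big\|\widehat S_t-\sum_{a=1}^k\theta_au_a(t)u_a(t)^\top\Big\|\longrightarrow0\quad\text{in probability}.$$
*In particular, throughout this interval, $|U_t^\top v_a|^2=\omega_a(t)+o(1)$ and the maintained eigenvalues are $\theta_a+o(1)$.*

*Proof.* We work on $\tau\le\min(\sigma,\tau_1)$. Put $\mathcal K_\tau=\int_0^\tau e^{-s}d\mathcal M_s$. By Doob's inequality, the martingales $\mathcal M$ and $\int e^sd\Xi_a$ have norm at most $\gamma$ up to $\tau_1$, whp. Integration by parts gives
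$$\|\mathcal K_\tau\|\lesssim\gamma,\qquad|\Xi_a(\tau_1)-\Xi_a(\tau)|\lesssim\gamma e^{-\tau}.\tag{5.4}$$

*Step 1: a comparison inequality.* Define $\mathcal O_YB=QB\Pi+\Pi BQ$ and $\mathcal O=\mathcal O_{\bar S}$. The map $\mathcal O$ is a projection of norm one, so $e^{\tau\mathcal O}=I+(e^\tau-1)\mathcal O$ has norm at most $e^\tau$. Since $QY=0$, we have the exact identity
$$F(Y)=\mathcal O_Y(Y-\bar S).$$

Let $Y^\circ$ be any solution of $\dot Y^\circ=F(Y^\circ)$ in $\mathcal Y$. Put $E=Y-Y^\circ$ and $b=\|Y^\circ-\bar S\|$, and suppose $\|E_0\|\lesssim\gamma$. Then
$$F(Y)-F(Y^\circ)=\mathcal OE+O(\|E\|^2+b\|E\|),\qquad\rho(Y)\lesssim\rho(Y^\circ)+\|E\|^2,$$
$$\mathcal L_Y[N]=\mathcal L_{\bar S}[N]+O(\eta^2+\|E\|^2+\eta b).$$
By Eqn. (2.3), the integral of $\mathcal L_{\bar S}[N]$ over any interval of length at most one is $O(\eta^2)$. Variation of constants in Eqn. (4.1), with this term integrated by parts, gives
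$$\begin{aligned}\|E_\tau\|\le{}&e^\tau\|\mathcal O(E_0+\mathcal K_\tau)\|+C\gamma+C\eta^2e^\tau\\&+C\int_0^\tau e^{\tau-s}\big(\|E_s\|^2+b_s\|E_s\|+\eta b_s+\rho(Y_s^\circ)\big)\,ds.\end{aligned}\tag{5.5}$$
This inequality is pathwise, so $Y^\circ$ may depend on the whole stream.

*Step 2: identifying the noise.* Take $Y^\circ=\bar S$, for which $b=0$ and $\rho\lesssim1/n\le\eta^2$. Then
$$\|E_\tau\|\le C\gamma e^\tau+C\int_0^\tau e^{\tau-s}\|E_s\|^2ds.$$
A first-crossing argument gives $\|E_\tau\|\le2C\gamma e^\tau$ while $\gamma e^\tau$ is below a small constant. Afterwards a bound of this form is trivial, because $Y$ is bounded. Hence $\|Y_\tau-\bar S\|\lesssim\gamma e^\tau$ whp.

Stop the martingale $\bar Q\mathcal Kv_a-\Xi_a$ at $\sigma$ or at the first failure of this bound. By Lemma 3 and the formula for $J_{11}$, the jumps of $Y$ differ from $\pm\varepsilon J_{11}(x_p)|_{Y=\bar S}$ by families of $|\cdot|_w$-norm $O(\varepsilon\eta\|Y-\bar S\|+\varepsilon\eta^2)$. Eqn. (5.2) and Lemma 5 then bound its second moment by
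$$C\int_0^{\tau_1}e^{-2s}\big(\eta^2\gamma^2e^{2s}+\eta^4+\varepsilon/n\big)\,ds=o(\varepsilon).$$
By Doob's inequality,
$$\mathcal O\mathcal K_\tau=2\operatorname{sym}\sum_a\Xi_a(\tau)v_a^\top+o(d^{-1/2}).\tag{5.6}$$

*Step 3: the nonlinear trajectory.* Take $q_a$ from Lemma 5 and let $Y^\circ=\sum_a\theta_au_au_a^\top$. Write $u_a=v_a\cos\phi_a+q_a\sin\phi_a$. Since $\tan\phi_a$ is proportional to $e^\tau$, we have $\dot\phi_a=\sin\phi_a\cos\phi_a$. Also $\bar Su_a=\theta_a\cos\phi_a\,v_a$, and the projector $Q^\circ$ of $Y^\circ$ satisfies $Q^\circ v_a=-\sin\phi_a\,\partial u_a/\partial\phi_a$. Thus $\theta_a\dot u_a=-Q^\circ\bar Su_a$, and $Y^\circ$ solves $\dot Y^\circ=F(Y^\circ)$.

By construction, $\theta_a\tan\phi_a(0)=\sqrt{(\theta_a^{-2}-1)/(2d)}$. Lemma 5 and Theorem 2 therefore give
$$E_0=-2\operatorname{sym}\sum_a\Xi_a(\tau_1)v_a^\top+o(d^{-1/2}),$$
and the same formula for $\mathcal OE_0$.

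Put $h_\tau=e^\tau/\sqrt d\le e^c$. By Eqns. (5.4) and (5.6), the first term of Eqn. (5.5) is at most $C\gamma+o(h_\tau)$. Moreover $b_\tau\lesssim h_\tau$ and $\rho(Y^\circ_\tau)\lesssim1/n+o(h_\tau^2)$. As $\eta\tau_1\to0$, Eqn. (5.5) becomes
$$\|E_\tau\|\le C_1\gamma+o(h_\tau)+C\int_0^\tau\frac{h_\tau}{h_s}\|E_s\|\big(\|E_s\|+h_s\big)\,ds.$$
Let $\ell_\tau=(\|E_\tau\|-C_1\gamma)_+/h_\tau$. Up to and including the first time that $\ell$ reaches $1$,
$$\ell_\tau\le o(1)+C\int_0^\tau\Big(\frac{\gamma^2}{h_s}+\gamma+h_s\ell_s\Big)ds=o(1)+C\int_0^\tau h_s\ell_s\,ds.$$
Since $\int_0^{\tau_1}h_s\,ds\le e^c$, Grönwall's inequality gives $\ell=o(1)$. So $\ell$ never reaches $1$, and $\|E\|=o(1)$.

The matrix $Y^\circ$ has the spectrum of $\bar S$, so $Y$ cannot leave $\mathcal Y$. Together with Lemma 1, this shows that $\sigma>\tau_1$ whp. Finally, $\|\widehat S-Y\|\lesssim\eta$. □

The collapse occupies a window of width $O(d)$ around $t=\frac d2\log d$. Within the model, stronger communities only shift it inside this window. The error also passes through the spectral filter.

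**Corollary 1** (Pre-log NetMF Error)**.** *For a fixed polynomial filter $f$ with $f(0)=0$, let $\widehat M_t=\frac{\operatorname{vol}(G_t)}{b_{\rm neg}}D_t^{-1/2}f(\widehat S_t)D_t^{-1/2}$, where $\operatorname{vol}(G_t)=\operatorname{tr}D_t$ and $b_{\rm neg}$ is the number of negative samples. Let $M_t^{\rm re}$ be the same matrix after a restart at time $t$. In the setting of Theorem 3,*
$$\frac{b_{\rm neg}^2}{n^2}\|\widehat M_t-M_t^{\rm re}\|_F^2=2\sum_{a=2}^kf(\theta_a)^2\big(1-\omega_a(t)\big)+o(1).$$

*Proof.* All degrees are $(1+o(1))d$, and both matrices have rank at most $k$. After multiplication by $b_{\rm neg}/n$, they are within $o(1)$ in Frobenius norm of $\sum_af(\theta_a)u_au_a^\top$ and $\sum_af(\theta_a)v_av_a^\top$. The planes spanned by $v_a,q_a$ are mutually orthogonal, and $\|u_au_a^\top-v_av_a^\top\|_F^2=2(1-\omega_a)$. □

## 5.3 Multi-Step Error of the Reversible Scheme

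**Theorem 4** (Lifetime of the Reversible Scheme)**.** *Run the reversible scheme with rank $k$ and no restart on the network of Definition 1. If $d\le T=o(d^2/\log n)$, then whp every update up to time $T$ is defined, and*
$$\boxed{\sup_{t\le T}\big\|\widehat S_t-[S_t]_k\big\|=O_{\mathbb P}\Big(\frac{\sqrt{T\log n}}{d}\Big)=o_{\mathbb P}(1).}$$

*Proof.* Put $\tau_2=T/d\ge1$, so that $\eta^2\tau_2\to0$. We work up to $\min(\sigma,\tau_2)$. By Theorem 2, the drift is $\mathcal L_Y[N]+O(\eta^2)$, which is $O(\eta)$. On $[m,m+1]$ we therefore have
$$\|Y_\tau-Y_m\|\le\delta_m:=C\eta+\sup_{s\in[m,m+1]}\|\mathcal M_s-\mathcal M_m\|,$$
and $\mathbb E\delta_m\lesssim\eta$ by Doob's inequality.

On this interval, replace $\mathcal L_Y$ by $\mathcal L_{Y_m}$. Theorem 2(i) and Eqn. (2.3) bound the drift integrated from $m$ to $\tau$ by $C(\eta^2+\eta\delta_m)$. Summing over $m$ and adding the martingale gives
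$$\sup_\tau\|Y_\tau-\bar S\|=O_{\mathbb P}(\eta^2\tau_2+\eta\sqrt{\tau_2})=O_{\mathbb P}(\eta\sqrt{\tau_2}).$$
This tends to zero, so $\sigma>\tau_2$ whp, and all inverses in Eqn. (3.1) exist. Both $\|\widehat S-Y\|$ and $\|[S]_k-\bar S\|$ are $O(\eta)$, which completes the proof. □

# Chapter 6. Conclusion and Future Work

In the model of Definition 1, the errors of insertions and deletions cancel to first order, and ATNMF stays accurate for $(\frac12-o(1))nd^2\log d$ events. Degree rescaling leaves a second-order drift that then rotates every community direction out of the maintained subspace. Monitoring the maintained eigenvalues gives no leading-order warning of this. Making deletion the inverse of insertion cancels the drift and preserves accuracy for $o(nd^3/\log n)$ events.

These results are asymptotic, and we report no numerical experiments. They concern the maintained eigenpairs and the NetMF matrix before the element-wise logarithm. Unequal expected degrees, degrees below $\log^3n$, node updates, and a maintained rank larger than that of $\bar S$ remain to be treated. We also leave open whether the factor $\log n$ in Theorem 4 can be removed.
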